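# Stochastic Gradient Descent with a Near-Optimal Number of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods for constrained problems alternate between cheap gradient steps and expensive projections. We study how often this alternation must occur. The objective is convex and Lipschitz on $\mathbb R^d$ and is known only through stochastic gradients. The domain is any closed convex subset of the unit ball. We give a noisy gradient method that reaches expected error $\epsilon$ with $O(\sqrt d\ln(d/\epsilon))$ variable-metric projections and $\mathrm{poly}(d/\epsilon)$ gradients. We also prove a lower bound for all randomized black-box algorithms. It holds even when each projection is replaced by a *visit*, during which the algorithm minimizes many convex functions of its choice over the domain. Thus, with a sufficiently large polynomial budget $T$ of oracle calls, the optimal number of projections is $\min\{1/\epsilon,\sqrt d\}$ up to logarithmic factors. For large $d$ and small $\epsilon$, the optimal number of visits is $\Theta(1/\epsilon)$ when $\epsilon\ge\sqrt{\ln T/d}$, and $\Theta(\sqrt{d/\ln T}\,\ln(1/\epsilon))$ when $e^{-\sqrt{d/\ln T}}\le\epsilon\le1/d$.

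## 1 Introduction

Stochastic gradient descent (SGD) owes its popularity to the low cost of each step. Over a complicated domain this advantage can disappear, because the projection that follows the step is an optimization problem of its own.

Mahdavi, Yang, Jin, Zhu and Yi [16] showed that a single final projection suffices if the domain is described by a well-conditioned constraint function. Their algorithms still consult the domain in every iteration, through the gradient of that function. Thekumparampil et al. [19] later reached error $\epsilon$ with $O(1/\epsilon)$ projections and no other access to the domain. They asked whether this number can be reduced.

Behind both results lies a question that does not depend on the kind of projection used: *how many times must an algorithm interrupt its work on the objective to consult the domain?* A Euclidean projection is only one way to use such an interruption. One could also project in a metric adapted to the objective, solve linear problems over the domain, or evaluate many constraint gradients in a row. We allow any sequence of convex minimizations over the domain and call it a *visit*.

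Our contributions, for a black-box objective that is convex and Lipschitz on all of $\mathbb R^d$, are the following.

- We give an algorithm that uses $O(\sqrt d\ln(d/\epsilon))$ variable-metric projections and $\mathrm{poly}(d/\epsilon)$ stochastic gradients. It needs no constraint function, interior point or regularity of the boundary. Its gradient count is much larger than the $O(1/\epsilon^2)$ of SGD.
- We prove that every randomized algorithm with $T\ge d$ oracle calls and $P\le d/(256\ln T)$ visits has worst-case error $\Omega\big(P^{-1}e^{-48P\sqrt{\ln T/d}}\big)$. In particular, the $O(1/\epsilon)$ bound of [19] is optimal as soon as $d\ge\epsilon^{-2}\ln T$, even against much stronger oracles.
- We show that $k\le\sqrt d$ consecutive projections of our algorithm can share one visit, at the price of a factor $e^{O(k^2)}$ in gradients. In the high-accuracy range stated in the abstract, this matches the lower bound up to a constant, including its dependence on $T$.

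## 2 Related Works

The reduction of projections begun in [16] was continued for strongly convex objectives [8, 23], under error bounds [22], and for nonconvex objectives [9]. These methods use either constraint gradients throughout or smoothness and strong convexity. For Lipschitz convex objectives, the MOPES method [19, Theorem 1] attains expected error $\epsilon$ with $O(1/\epsilon)$ Euclidean projections and $O(1/\epsilon^2)$ stochastic gradients. Cutting-plane methods [13] consult a well-bounded domain $\widetilde O(d)$ times. Garber [11] gives lower bounds for oracles weaker than projection.

The closest algorithm to ours is the proximal path-following method of Tran-Dinh, Kyrillidis and Cevher [20]. It gives a square-root number of variable-metric steps when an explicit self-concordant barrier is available. We replace the barrier by a Gibbs distribution, following simulated annealing [12] and its interpretation through the entropic barrier [1, 3, 5]. Our sampler is analyzed by a coupling argument as in Lehec [14]. The principle that relative entropy controls the cost of reweighting samples is from Chatterjee and Diaconis [7]. The additions here are the implementation with stochastic gradients alone and the grouping of projections into visits.

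Our lower bound splits a chain of constraints into even and odd links. This idea comes from Arjevani and Shamir [2] and Woodworth and Srebro [21], and the chain resembles Nesterov's hard quadratic [17]. The papers [2, 21] obtain $\Omega(1/\epsilon)$ bounds for sums of functions, respectively for a restricted class of algorithms and for Euclidean proximal oracles in very high dimension. Bubeck et al. [6] introduced a "wall" function to prove a $\widetilde\Omega(\sqrt d)$ bound on rounds of nonadaptive gradient queries. Our set $\mathcal W$ has a similar role. It uses the fact that a ball can conceal a long direction of a convex body, as in the hardness of estimating diameters [4]. Our bound permits arbitrary convex minimization and adaptivity inside a visit, and it includes the factor $\ln(1/\epsilon)$.

## 3 Preliminaries

We consider the problem
$$\min_{x\in\mathcal K}f(x)\tag{1}$$
under two assumptions.

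**A1** The set $\mathcal K\subseteq\mathbb R^d$ is nonempty, closed, convex and contained in the Euclidean unit ball.

**A2** The function $f:\mathbb R^d\to\mathbb R$ is convex. At any $x\in\mathbb R^d$, the gradient oracle uses fresh randomness to return $\widetilde\nabla f(x)$ with $\mathrm E\widetilde\nabla f(x)\in\partial f(x)$ and $\mathrm E\|\widetilde\nabla f(x)\|^2\le1$.

In particular, $f$ is 1-Lipschitz. For $Q\succ0$, write $\|x\|_Q^2=x^\top Qx$. The *variable-metric projection* of $z$ is $\Pi^Q_{\mathcal K}(z)=\arg\min_{y\in\mathcal K}\|y-z\|_Q$. The normal cone at $y\in\mathcal K$ is $\mathcal N(y)=\{n:\langle n,z-y\rangle\le0\ \ \forall z\in\mathcal K\}$.

**Definition 1.** *The domain oracle receives a convex function $\phi:\mathbb R^d\to\mathbb R$ and returns its least-norm minimizer over $\mathcal K$. The function may depend in any measurable way on the algorithm's random bits and on earlier oracle answers.*

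This oracle covers variable-metric projections, linear minimization, and evaluation of the constraint function $\mathrm{dist}(\cdot,\mathcal K)$ and its gradient. An algorithm learns about $f$ and $\mathcal K$ only through the two oracles.

**Definition 2.** *A visit is a maximal run of consecutive calls to the domain oracle with no gradient call between them.*

We use three facts about a density $\pi\propto e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex. Let $\mu$ and $\Sigma$ be its mean and covariance.

**F1** The function $a\mapsto d\ln a+\ln\int e^{-aV}$ is concave on $(0,\infty)$ [10]. Differentiating twice gives $\mathrm{Var}_\pi V\le d$. Comparing the points $1$, $1+\alpha$ and $1+2\alpha$ gives, for $\alpha\ge0$ and $p\propto\pi^{1+\alpha}$,
$$\chi^2(p\|\pi)\le\Big(\frac{(1+\alpha)^2}{1+2\alpha}\Big)^d-1\le e^{\alpha^2d}-1.$$

**F2** We have $\mathrm E_\pi V-\min V\le d$. Indeed, $V(x)-V(z)\le\langle\nabla V(x),x-z\rangle$, and the right side has mean $d$ by integration by parts.

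**F3** Every standardized marginal $Y=\langle w,x-\mu\rangle/\|w\|_\Sigma$ satisfies $\Pr(|Y|>s)\le e^{1-s}$ and $\Pr(Y\ge s)\ge1/e-s$ for $s\ge0$ [15, Section 5].

The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 4 Algorithms and Main Results

### 4.1 SGD with Few Variable-Metric Projections

Between visits we represent the domain by a single linear penalty. Let $F(x)=f(x)+\frac\epsilon2\|x\|^2$. A *state* is a triple $(\beta,y,n)$ with $\beta>0$, $y\in\mathcal K$ and $n\in\mathcal N(y)$. It defines
$$V(x)=\beta F(x)+\langle n,x\rangle,\qquad\pi\propto e^{-V}.$$
SGD with added Gaussian noise can sample from $\pi$ without consulting $\mathcal K$. One projection, in the metric given by the samples, adjusts $y$ and $n$ so that the mean of $\pi$ stays close to the feasible point $y$. We can then increase $\beta$ by a factor $1+\Omega(1/\sqrt d)$.

Fix a sufficiently small absolute constant $\lambda>0$. The algorithm has two subroutines, with parameters
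$$M=e^{7k^2/\lambda^6},\qquad N=\lceil(Md/\epsilon)^{C_1}\rceil,\qquad h=N^{-C_2},$$
where $C_1,C_2$ are sufficiently large absolute constants.

**Sampling.** Put $G=\sqrt{\beta/\epsilon}$ and $x(u)=-n/(\beta\epsilon)+u/\sqrt{\beta\epsilon}$. Starting from $u_0=0$, perform $\lceil h^{-2}\rceil$ steps of
$$u_{t+1}=(1-h)u_t-hG\,\widetilde\nabla f(x(u_t))+\sqrt{2h}\,\xi_t,\tag{2}$$
with independent standard Gaussian vectors $\xi_t$. Let $x$ be the image of the last iterate under $x(\cdot)$. Estimate $f(x)-f(x(0))$ by averaging $\lceil h^{-2}\rceil$ independent terms $\langle\widetilde\nabla f(z),x-x(0)\rangle$, with $z$ uniform on the segment $[x(0),x]$. The point and this estimate form a *record*. A *pool* consists of $2N$ independent records.

**Estimation.** Suppose a pool was drawn for the potential $V_0$ and the current potential is $V$. Using the recorded values, compute an estimate $\Delta_i$ of $V(x_i)-V_0(x_i)$, up to a common additive constant. Give record $i$ the weight $\min\{1,e^{\tau-\Delta_i}\}$. Choose $\tau$ so that the first $N$ weights have average $1/(4M)$. Return the weighted mean and covariance of the other $N$ points.

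---

**Algorithm 1**: Annealed SGD with Variable-Metric Projections

1. **Input:** accuracy $\epsilon$ and an integer $k\ge1$.
2. **Initialization:** $\alpha=\lambda^2/\sqrt d$, $\ \beta=\lambda^4\epsilon/d$, $\ n=0$, $\ y=\Pi^I_{\mathcal K}(0)$.
3. **While** $\beta<16d/\epsilon$, draw $k$ independent pools for the current state. Then, for each pool in turn:
   - Compute $(\widehat\mu,\widehat\Sigma)$ for the current state by Estimation. If $\widehat\Sigma$ is singular, go to step 4.
   - Set $y\leftarrow\Pi_{\mathcal K}^{\widehat\Sigma^{-1}}(\widehat\mu+\widehat\Sigma n)$.
   - Set $n\leftarrow(1+\alpha)\big(n+\widehat\Sigma^{-1}(\widehat\mu-y)\big)$ and $\beta\leftarrow(1+\alpha)\beta$.
4. **Output:** $y$.

---

**Theorem 1.** *Assume A1 and A2, and let $0<\epsilon\le1/2$ and $1\le k\le\sqrt d$. Algorithm 1 returns $y\in\mathcal K$ with*
$$\mathrm Ef(y)\le\min_{\mathcal K}f+\epsilon.$$
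*It makes $O(\sqrt d\ln(d/\epsilon))$ variable-metric projections, grouped into $O(k^{-1}\sqrt d\ln(d/\epsilon))$ visits, and at most $(d/\epsilon)^Ce^{Ck^2}$ oracle calls in total.*

**Remark 1.** The extra gradients need not require extra data. Suppose $f$ is the expectation of convex 1-Lipschitz losses and examples can be reused. Run the algorithm on the average of $\lceil\epsilon^{-2}\rceil$ losses until $\beta\ge d/\epsilon^3$. By Lemma 2 and strong convexity, the output is within expected distance $O(\epsilon)$ of the regularized empirical minimizer. That minimizer has expected excess risk $O(\epsilon)$ by stability [18].

### 4.2 A Lower Bound on the Number of Visits

**Theorem 2.** *Let $T\ge d\ge2$ and $1\le P\le d/(256\ln T)$ be integers. Consider any randomized algorithm that makes at most $T$ oracle calls and at most $P$ visits. There is an instance satisfying A1 and A2 on which, with probability at least $0.99$, its output $\widehat x$ is infeasible or satisfies*
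$$f(\widehat x)-\min_{\mathcal K}f\ \ge\ \frac1{72P}\exp\Big(-48P\sqrt{\frac{\ln T}d}\Big).$$
*This holds even if the gradient oracle is noiseless and also returns function values.*

**Remark 2.** The analysis in [16] rests on an inequality $\mathrm{dist}(x,\mathcal K)\le g(x)/\rho$ for infeasible $x$, where $g$ is the constraint function. The choice $g=\mathrm{dist}(\cdot,\mathcal K)$ is the best conditioned possible, and Theorem 2 covers it. Constraint gradients can therefore replace projections, but the algorithm must still return to the domain as often as the theorem requires.

Let $P^*(d,\epsilon,T)$ be the least number of visits with which an algorithm making at most $T$ oracle calls returns a feasible point of expected error at most $\epsilon$ on every instance satisfying A1 and A2.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following hold for $d\ge C$, $\epsilon\le c$ and $T\ge(d/\epsilon)^C$.*

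1. *If $\epsilon\ge\sqrt{\ln T/d}$, then $P^*=\Theta(1/\epsilon)$.*
2. *If $e^{-\sqrt{d/\ln T}}\le\epsilon\le1/d$, then $P^*=\Theta\big(\sqrt{d/\ln T}\,\ln(1/\epsilon)\big)$.*
3. *The least number of variable-metric projections for the same task is at least $c\min\{1/\epsilon,\sqrt{d/\ln T}\}$ and at most $C\min\{1/\epsilon,\sqrt d\ln(d/\epsilon)\}$.*

## 5 Convergence and Complexity Analysis

### 5.1 Proof of Theorem 1

In expressions $O(s)$, $O(s^2)$ and $O(\lambda^j)$ below, the implied constants do not depend on $\lambda$. We begin with the effect of a small change of measure.

**Lemma 1.** *Let $\pi\propto e^{-V}$ be as in Section 3, and let $s\le1/4$.*

*(a) If $\chi^2(p\|\pi)\le s^2$, then $\|\mu_p-\mu\|_{\Sigma^{-1}}\le s$ and $(1-O(s))\Sigma\preceq\Sigma_p\preceq(1+O(s))\Sigma$.*

*(b) If $p\propto\pi e^{-\langle w,x\rangle}$ and $\|w\|_\Sigma=s$, then $\chi^2(p\|\pi)=O(s^2)$ and $\|\mu_p-\mu+\Sigma w\|_{\Sigma^{-1}}=O(s^2)$.*

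*Proof.* For a standardized marginal $Y$, Cauchy–Schwarz and F3 give $|\mathrm E_pY|\le s$ and $|\mathrm E_pY^2-1|=O(s)$. This proves (a).

For (b), write $\langle w,x-\mu\rangle=sY$. By F3, $\|e^{-sY}-1+sY\|_{L^2(\pi)}=O(s^2)$. Hence $\mathrm E_\pi e^{-sY}=1+O(s^2)$ and $\|p/\pi-1+sY\|_{L^2(\pi)}=O(s^2)$. This bounds $\chi^2$. Taking inner products with all standardized marginals gives the statement about the mean. $\square$

Call a state *centered* if $\|y-\mu\|_{\Sigma^{-1}}\le\lambda$. Call an estimate *accurate* if
$$\|\widehat\mu-\mu\|_{\Sigma^{-1}}\le\lambda^2,\qquad(1-\lambda^2)\Sigma\preceq\widehat\Sigma\preceq(1+\lambda^2)\Sigma.$$

**Lemma 2.** *The initial state is centered. An update with an accurate estimate takes a centered state to a centered state. Every centered state satisfies $F(y)-\min_{\mathcal K}F\le4d/\beta$.*

*Proof.* In the variable $u$, the initial density is proportional to $e^{-\|u\|^2/2-\psi(u)}$ with $|\psi(u)|\le\lambda^2\|u\|/\sqrt d$. Its $\chi^2$ divergence from the standard Gaussian is therefore $O(\lambda^4)$. In this variable $y$ has norm at most $\sqrt{\beta\epsilon}\le\lambda^2$. The first claim follows from Lemma 1(a).

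For the second, let $y^+$ be the projected point and put $w=\widehat\Sigma^{-1}(\widehat\mu-y^+)$. Optimality of the projection says that $n+w\in\mathcal N(y^+)$, so the update produces a state. Since also $n\in\mathcal N(y)$, we have $\langle w,y^+-y\rangle\ge0$. Therefore
$$(1-\lambda^2)\|w\|_\Sigma^2\le\langle w,\widehat\mu-y^+\rangle\le\langle w,\widehat\mu-y\rangle\le(\lambda+\lambda^2)\|w\|_\Sigma,$$
which gives
$$\|w\|_\Sigma\le2\lambda.\tag{3}$$

The update first replaces $\pi$ by $\pi'\propto\pi e^{-\langle w,x\rangle}$, and then replaces $\pi'$ by a density proportional to $(\pi')^{1+\alpha}$. By accuracy and Lemma 1(b), both $y^+=\widehat\mu-\widehat\Sigma w$ and the mean of $\pi'$ are within $O(\lambda^2)$ of $\mu-\Sigma w$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. By F1, the second replacement has $\chi^2$ divergence at most $2\lambda^4$. Lemma 1(a) shows that it moves the mean by $O(\lambda^2)$, and that all three covariances agree within a factor $1+O(\lambda)$. The new centering error is thus $O(\lambda^2)\le\lambda$.

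For the last claim, take $g\in\partial V(y)$. By F3, the event $\langle g,x-y\rangle\ge0$ has $\pi$-probability at least $1/e-\lambda\ge1/4$. On this event $V(x)\ge V(y)$, so F2 gives $V(y)-\min V\le4d$. For $z\in\mathcal K$ we obtain
$$\beta(F(y)-F(z))=V(y)-V(z)+\langle n,z-y\rangle\le4d.\qquad\square$$

The next lemma allows samples to be drawn $k$ projections in advance.

**Lemma 3.** *Suppose $j\le k\le\sqrt d$ accurate updates lead from a centered state with density $\pi_0$ to a state with density $\pi_j$. Then $\mathrm{KL}(\pi_j\|\pi_0)\le6k^2$.*

*Proof.* Use subscripts $0$ and $j$ for the two states. Put $a=\beta_j/\beta_0$ and $w=n_j/a-n_0$. Then $0\le a-1\le k/\sqrt d\le1$, and
$$V_j-V_0=\langle w,x\rangle+(1-1/a)V_j=a\langle w,x\rangle+(a-1)V_0.\tag{4}$$
Let $H$ denote differential entropy. For $\pi\propto e^{-V}$,
$$\mathrm{KL}(p\|\pi)=\mathrm E_pV-\mathrm E_\pi V-H(p)+H(\pi).\tag{5}$$
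Set $D=\mathrm{KL}(\pi_j\|\pi_0)$ and $D'=\mathrm{KL}(\pi_0\|\pi_j)$. Both are finite because the densities have Gaussian tails. Applying (5) twice and using $V_j/a-V_0=\langle w,x\rangle$ gives
$$D+D'/a=-\langle w,\mu_j-\mu_0\rangle+(1-1/a)\big(H(\pi_0)-H(\pi_j)\big).\tag{6}$$

Each of the $2j$ replacements described in the proof of Lemma 2 has $\chi^2$ divergence at most 1. By (5), F1 and Cauchy–Schwarz, each changes the entropy by at most $\sqrt d+1\le2\sqrt d$. The last term of (6) is therefore at most $4k^2$.

Since $n_j/a\in\mathcal N(y_j)$ and $n_0\in\mathcal N(y_0)$, we have $\langle w,y_j-y_0\rangle\ge0$. Both states are centered, so
$$-\langle w,\mu_j-\mu_0\rangle\le\lambda\big(\|w\|_{\Sigma_0}+\|w\|_{\Sigma_j}\big).$$
To bound these norms, let $\ell=\ln(\pi_0/\pi_j)$, which differs from (4) by a constant. The inequality $t\ln(1/t)\le1/e$ gives $\mathrm E_{\pi_j}|\ell|\le D+1$ and $\mathrm E_{\pi_0}|\ell|\le D'+1$. Subtracting means in (4) and using F1, we get
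$$\mathrm E_{\pi_j}|\langle w,x-\mu_j\rangle|\le2D+1+k,\qquad\mathrm E_{\pi_0}|\langle w,x-\mu_0\rangle|\le2D'+1+k.$$
By F3, the left sides are at least $c\|w\|_{\Sigma_j}$ and $c\|w\|_{\Sigma_0}$. For small $\lambda$, (6) now yields
$$D+D'/2\le(D+D'+k)/4+4k^2,$$
and hence $D\le6k^2$. $\square$

Throughout the algorithm, $\lambda^4\epsilon/d\le\beta\le32d/\epsilon$. Thus $\beta$, $1/\beta$ and $R=G+\sqrt d$ are bounded by polynomials in $d/\epsilon$.

**Lemma 4.** *Every state satisfies $\Sigma\succeq I/(4R^2\beta\epsilon)$. The last iterate $u$ of (2) can be coupled with a vector $u^\circ$ such that*
$$x(u^\circ)\sim\pi,\qquad\mathrm E\|u^\circ\|^2\le R^2,\qquad\mathrm E\|u-u^\circ\|^2\le CR^2\sqrt h.$$
*The recorded function value has mean squared error at most $CR^2h^2/(\beta\epsilon)$.*

*Proof.* In the variable $u$, the potential is $U(u)=\|u\|^2/2+\beta f(x(u))$ up to a constant. Its second term is $G$-Lipschitz. Integration by parts gives $\mathrm E\langle\nabla U(u^\circ),u^\circ\rangle=d$, so $\|u^\circ\|_{L^2}\le R$ and $\|\nabla U(u^\circ)\|_{L^2}\le2R$. For a unit vector $v$, it also gives
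$$\mathrm E\big[\langle v,u^\circ-\mathrm Eu^\circ\rangle\langle v,\nabla U(u^\circ)\rangle\big]=1.$$
Cauchy–Schwarz proves the covariance bound.

Suppose first that $f$ is smooth. Let $X_s$ be the stationary diffusion $dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s$, and generate $\xi_t$ from the increments of $B$. For $s\in[th,(t+1)h]$,
$$\|X_s-X_{th}\|_{L^2}\le2Rh+\sqrt{2hd}\le b,\qquad b=4R\sqrt h.$$
Put $g_t=u_t+G\widetilde\nabla f(x(u_t))$ and $e_t=\|u_t-X_{th}\|_{L^2}$. Unbiasedness and strong convexity give
$$\mathrm E\langle g_t-\nabla U(X_s),u_t-X_s\rangle\ge\mathrm E\|u_t-X_s\|^2\ge e_t^2-2be_t.$$
Also, $\|g_t-\nabla U(X_s)\|_{L^2}\le e_t+6R$. The Brownian increments cancel in $u_{t+1}-X_{(t+1)h}$, so expanding the square gives
$$e_{t+1}^2\le e_t^2-2h(e_t^2-2be_t)+2hb(e_t+6R)+h^2(e_t+6R)^2.$$
As long as $e_t\le2R$, this is at most $(1-2h)e_t^2+CR^2h^{3/2}$. By induction,
$$e_t^2\le(1-2h)^tR^2+CR^2\sqrt h\le4R^2.$$
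Taking $t=\lceil h^{-2}\rceil$ proves the coupling bound.

For nonsmooth $f$, define the diffusion using a smooth convex 1-Lipschitz function uniformly within $\nu$ of $f$. The strong convexity inequality loses an additive $2\beta\nu$. Let $\nu\to0$; the stationary laws converge in quadratic Wasserstein distance.

Finally, given $x$, each term in the value estimate has mean $f(x)-f(x(0))$ and second moment at most $\|u\|^2/(\beta\epsilon)$. $\square$

The algorithm makes at most $J=O(\sqrt d\ln(d/\epsilon))$ updates. Put $\delta=\epsilon/(8J)$.

**Lemma 5.** *Given that all earlier estimates were accurate, the next estimate is accurate with probability at least $1-\delta$.*

*Proof.* Condition on the pools already used. This fixes the current density $\pi$ and the density $\pi_0$ for which the next pool was drawn. The records of that pool remain independent. Couple them with independent exact samples $x_i^\circ\sim\pi_0$ by Lemma 4. Let $\Delta=V-V_0$, with the additive constant used in Estimation.

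*Errors in the records.* The vector $w$ in (4) is a sum of at most $k$ vectors satisfying (3), with coefficients in $[0,1]$. By Lemma 4, $\|w\|\le\mathrm{poly}(d/\epsilon)$. Moreover,
$$|V_0(x(u))-V_0(x(u^\circ))|\le(G+\|u\|+\|u^\circ\|)\|u-u^\circ\|.$$
By (4) and Lemma 4, both $|\Delta_i-\Delta(x_i^\circ)|$ and $\|x_i-x_i^\circ\|_{\Sigma^{-1}}$ have expectation at most $\mathrm{poly}(d/\epsilon)h^{1/4}$. For large $C_2$, Markov's inequality makes all these errors at most $\lambda^3$, except with probability $\delta/3$.

*The threshold.* Put $\omega_\tau=\min\{1,e^{\tau-\Delta}\}$ and $A(\tau)=\mathrm E_{\pi_0}\omega_\tau$. The weight is a monotone function of $\Delta$ with values in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its average over the first $N$ exact samples is within $1/(16M)$ of $A(\tau)$ for all $\tau$, except with probability $2e^{-N/(128M^2)}\le\delta/3$. The chosen threshold then satisfies
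$$1/(8M)\le A(\tau)\le1/(2M).\tag{7}$$

We can write $\omega_\tau\pi_0=\min\{\pi_0,\pi/M'\}$ for some $M'>0$. By Lemma 3 and Markov's inequality,
$$\pi(\pi>M\pi_0)\le\frac{6k^2+1}{\ln M}\le\lambda^6.$$
If $M'\le M$, this would give $A(\tau)\ge(1-\lambda^6)/M$, contrary to (7). Hence $M'>M$, and the density $p\propto\min\{\pi,M'\pi_0\}$ satisfies $p\le\pi/(1-\lambda^6)$. In particular, $\chi^2(p\|\pi)\le2\lambda^6$.

*The moments.* Use coordinates in which $\mu=0$ and $\Sigma=I$. By Lemma 1(a), the mean and covariance of $p$ are within $O(\lambda^3)$ of $0$ and $I$.

Condition also on the first half of the pool, and assume (7). For a monomial $\psi$ of degree at most two,
$$\frac1{NA(\tau)}\sum_{i=N+1}^{2N}\omega_\tau(x_i^\circ)\psi(x_i^\circ)$$
has mean $\mathrm E_p\psi$. Its variance is at most $\mathrm E_p\psi^2/(NA(\tau))\le CM/N$, by F3. For large $C_1$, Chebyshev's inequality puts all these averages within $\lambda^3/d$ of their means, except with probability $\delta/3$.

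Returning from the exact samples to the records moves each point by at most $\lambda^3$ and changes each weight by a factor in $[e^{-\lambda^3},e^{\lambda^3}]$. This changes the weighted mean and second-moment matrix by $O(\lambda^3)$, in Euclidean and operator norm respectively. The total error is $O(\lambda^3)\le\lambda^2$. $\square$

*Proof of Theorem 1.* By Lemma 5, all estimates are accurate with probability at least $1-\epsilon/8$. In that case Lemma 2 gives
$$f(y)-\min_{\mathcal K}f\le4d/\beta+\epsilon/2\le3\epsilon/4.$$
Otherwise $y$ is still feasible and its error is at most 2. The expected error is thus at most $\epsilon$.

There are at most $J+1$ projections. The $k$ projections in one pass through step 3 form a single visit. The number of gradient calls is at most $4JN\lceil h^{-2}\rceil=(Md/\epsilon)^{O(1)}$. $\square$

### 5.2 Proof of Theorem 2

We construct two intersecting convex sets $\mathcal K$ and $\mathcal L$ and take $f=\mathrm{dist}(\cdot,\mathcal L)$. The sets will be scaled into the unit ball at the end.

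Put $m=2P+1$ and $\gamma=4\sqrt{\ln T/d}$. The hypotheses imply
$$\gamma\le1/4,\qquad\gamma\sqrt m\le1/2,\qquad m\le d/2.$$
Define $\rho\in(0,1)$ by $\rho+1/\rho=2+4\gamma^2$, and let $S=1/(1-\rho)$. Then
$$1-\rho=2\gamma\sqrt\rho,\qquad\rho\ge e^{-2\gamma}\ge1/2,\qquad1/2\le\gamma S\le1.$$

Choose a uniformly random orthonormal family $v_1,\dots,v_m$. In this subsection, $x_j$ means $\langle v_j,x\rangle$. Define
$$\mathcal W=\Big\{\sum_{j=1}^mt_jv_j+e:\ 0\le t_j\le\rho^{j-1},\ \|e\|\le r(t)\Big\},\qquad r(t)=\gamma\Big(S-\sum_{j=1}^mt_j\Big).$$
We have $\rho^m/2\le r(t)\le1$. The set $\mathcal W$ is compact and convex, and it lies in the ball of radius $2\sqrt m$. Moving one unit along $v_j$ costs $\gamma$ units of radius, which will be unprofitable for a query that does not know $v_j$.

Let $s_j(x)=S-\sum_{l\le j}x_l$ for $0\le j\le m$. For a point $x\in\mathcal W$ represented by $(t,e)$,
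$$s_j(x)\ge\frac{r(t)}\gamma-\sqrt m\,r(t)\ge\frac{r(t)}{2\gamma}.\tag{8}$$
The links of the chain are the affine functions
$$\ell_0(x)=1-x_1,\qquad\ell_j(x)=x_j-x_{j+1}-4\gamma^2s_j(x)\quad(1\le j<m).$$
Note that $\ell_j$ depends only on $x_1,\dots,x_{j+1}$. Set
$$\mathcal K=\{x\in\mathcal W:\ell_j(x)\le0\text{ for even }j\},\qquad\mathcal L=\{x\in\mathcal W:\ell_j(x)\le0\text{ for odd }j\}.$$

Write $u_0=0$ and $u_j=s_j-\rho s_{j-1}=(1-\rho)s_{j-1}-x_j$ for $j\ge1$. The definition of $\rho$ gives
$$\ell_j=u_{j+1}-u_j/\rho\qquad(0\le j<m).\tag{9}$$
At $x^*=\sum_j\rho^{j-1}v_j$ we have $s_j=\rho^jS$, so all the $u_j$ and $\ell_j$ vanish. Hence $x^*\in\mathcal K\cap\mathcal L$ and $\min_{\mathcal K}f=0$.

For $0\le i<m$, let $\mathcal C_i=\mathcal L$ if $i$ is even and $\mathcal C_i=\mathcal K$ if $i$ is odd. Thus $\ell_i$ is not a constraint of $\mathcal C_i$. Define the truncated set $\mathcal A_i$ in the same way as $\mathcal C_i$, but require $t_j=0$ for $j>i$ and drop the links with $j>i$. This set is compact and convex, contains $\sum_{j\le i}\rho^{j-1}v_j$, and depends only on $v_1,\dots,v_i$.

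**Lemma 6.** *Fix $v_1,\dots,v_i$ and a convex function $\phi:\mathbb R^d\to\mathbb R$. With conditional probability at least $1-4mT^{-4}$, the least-norm minimizers of $\phi$ over $\mathcal A_i$ and over $\mathcal C_i$ coincide.*

*Proof.* Assume first that $\phi$ is strictly convex. Let $x$ be its minimizer over $\mathcal A_i$. Choose $g\in\partial\phi(x)$ with $\langle g,z-x\rangle\ge0$ for all $z\in\mathcal A_i$. Both vectors are determined without the remaining $v_j$. Let $x^\perp$ and $g^\perp$ be their components orthogonal to $v_1,\dots,v_i$.

Each remaining $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Its inner product with a fixed unit vector exceeds $\gamma$ in absolute value with probability at most $2e^{-d\gamma^2/4}=2T^{-4}$. With the stated probability, therefore,
$$|x_j|\le\gamma\|x^\perp\|,\qquad|\langle g,v_j\rangle|\le\gamma\|g^\perp\|\qquad\text{for all }j>i.\tag{10}$$
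Assume (10).

*The point $x$ lies in $\mathcal C_i$.* Represent $x$ by $(t,e)$ with $t_j=0$ for $j>i$. Then $\|x^\perp\|\le r(t)$. For $i<j<m$, (10) and (8) give
$$x_j-x_{j+1}\le2\gamma r(t)\le4\gamma^2s_j(x).$$
So $x$ satisfies every dropped link.

*The point $x$ is optimal in $\mathcal C_i$.* Take any $z=\sum_jt_jv_j+e\in\mathcal C_i$, and put $\sigma=\sum_{j>i}t_j$. Define
$$z'=\sum_{j\le i}t_jv_j+e-\gamma\sigma\frac{g^\perp}{\|g^\perp\|},$$
omitting the last term if $g^\perp=0$. Setting the later $t_j$ to zero increases the allowed radius by $\gamma\sigma$, which pays for that term. Also $z'_j=z_j$ for $j\le i$, so the retained links still hold. Hence $z'\in\mathcal A_i$. By (10),
$$\langle g,z-z'\rangle=\sum_{j>i}t_j\langle g,v_j\rangle+\gamma\sigma\|g^\perp\|\ge0.$$
It follows that $\phi(z)-\phi(x)\ge\langle g,z-x\rangle\ge\langle g,z'-x\rangle\ge0$.

For general $\phi$, apply this argument to $\phi+\|\cdot\|^2/q$ for $q=1,2,\dots$. By the reverse Fatou lemma, the two minimizers agree for infinitely many $q$ with probability at least $1-4mT^{-4}$. As $q\to\infty$, they converge to the respective least-norm minimizers of $\phi$. $\square$

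**Lemma 7.** *Let $x\in\mathcal K$, and let $x^\perp$ be its component orthogonal to $v_1,\dots,v_{m-1}$. If $|x_m|\le\gamma\|x^\perp\|$, then*
$$\mathrm{dist}(x,\mathcal L)\ge\frac{\rho^{2m}}{12\sqrt m}.$$

*Proof.* Represent $x$ by $(t,e)$ and put $r=r(t)$. The component of $x$ orthogonal to all the $v_j$ has norm at most $r$. Thus $|x_m|\le\gamma(|x_m|+r)$, and so $|x_m|\le r/3$. By (8),
$$u_m(x)\ge\frac{(1-\rho)r}{2\gamma}-\frac r3=\Big(\sqrt\rho-\frac13\Big)r\ge\frac{\rho^m}6.$$
By (9), $\sum_{j<m}\rho^{j+1}\ell_j=\rho^mu_m$. The even links are nonpositive at $x$. Therefore the affine function
$$\Lambda=\sum_{j\text{ odd}}\rho^{j+1}\ell_j$$
satisfies $\Lambda(x)\ge\rho^{2m}/6$, whereas $\Lambda\le0$ on $\mathcal L$. The gradient of $\Lambda$ lies in the span of the $v_j$, and each of its $m$ coordinates has absolute value at most $1+4\gamma^2S\le2$. Its norm is thus at most $2\sqrt m$, and the claim follows. $\square$

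*Proof of Theorem 2.* At a query $z$, the gradient oracle returns $\mathrm{dist}(z,\mathcal L)$ and the unit vector along $z-\Pi^I_{\mathcal L}(z)$, or the zero vector if $z\in\mathcal L$. This satisfies A2, and the answer is determined by one convex minimization over $\mathcal L$.

Fix the algorithm's random bits. Give the calls in visit $p$ the index $2p-1$. Give the gradient calls made after exactly $p$ visits the index $2p$. The indices are nondecreasing and at most $m-1$, and a call of index $i$ concerns $\mathcal C_i$.

Consider a simulated run in which each call of index $i$ is answered using $\mathcal A_i$. Stop this run if it attempts to exceed either budget. Whether a given call has index $i$, and if so which query it makes, depends only on $v_1,\dots,v_i$. By Lemma 6 and a union bound, all simulated answers equal the true answers, except with probability $4mT^{-3}$. When they do, the two runs coincide.

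The simulated output depends only on $v_1,\dots,v_{m-1}$. It therefore satisfies $|\widehat x_m|\le\gamma\|\widehat x^\perp\|$, except with probability $2T^{-4}$. Since $m\le T/2$ and $T\ge256$, the two failure probabilities sum to less than $0.01$. Outside these events, the output is infeasible or Lemma 7 applies.

Now scale both sets by $1/(2\sqrt m)$, and let $f$ be the distance to the scaled $\mathcal L$. Then A1 holds and the oracle argument is unchanged. The error bound becomes
$$\frac{\rho^{2m}}{24m}\ge\frac{e^{-4\gamma m}}{24m}\ge\frac1{72P}\exp\Big(-48P\sqrt{\frac{\ln T}d}\Big),$$
because $m\le3P$. Averaging over the random bits and the family $(v_j)$ shows that some fixed family has the stated property. $\square$

### 5.3 Proof of Corollary 1

Put $s=\sqrt{d/\ln T}$.

For part 1, the upper bound is the guarantee of MOPES [19], started from one projection. For the lower bound, apply Theorem 2 with $P=\lfloor1/(200\epsilon)\rfloor\le s/200$. This value is admissible when $\epsilon\le1/200$. The expected error is at least $0.99\cdot200e^{-0.24}\epsilon/72>\epsilon$.

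For part 2, apply Theorem 1 with $k=\lfloor c'\sqrt{\ln T}\rfloor$, where $c'$ is a small absolute constant. Then $1\le k\le\sqrt d$, the number of calls is at most $T$, and $\ln(d/\epsilon)\le2\ln(1/\epsilon)$. This gives the upper bound.

For the lower bound in part 2, take $P=\lfloor s\ln(1/\epsilon)/256\rfloor$. Since $s\ge\ln(1/\epsilon)\ge\ln d$, we have $1\le P\le s^2/256$ for large $d$. Using $s\le\epsilon^{-1/2}$, Theorem 2 gives expected error at least $3\epsilon^{11/16}/\ln(1/\epsilon)>\epsilon$.

For part 3, the upper bound follows from MOPES and from Theorem 1 with $k=1$. Every visit contains a projection, so the lower bound follows from the argument for part 1 at accuracy $\max\{\epsilon,1/s\}$ when $s\ge200$. When $s<200$, it follows because returning a feasible point requires at least one call to the domain oracle. $\square$

## 6 Conclusions

For Lipschitz convex objectives and a sufficiently large polynomial gradient budget, the number of variable-metric projections needed in the worst case is $\min\{1/\epsilon,\sqrt d\}$, up to logarithmic factors. Allowing arbitrary convex minimization over the domain, repeated polynomially many times in each visit, can improve only those factors. In the two ranges of Corollary 1, the number of visits is determined up to a constant.

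Two limitations remain. Algorithm 1 spends many more gradients than SGD, and we do not know whether $\widetilde O(\sqrt d)$ projections are compatible with $O(1/\epsilon^2)$ gradient calls. Also, the lower bound hides both the objective and the domain, so it does not apply to explicitly given linear or semidefinite programs.
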